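# Training Embedding Tables under a Bit Budget: The Minimax Error for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables dominate the training memory of recommender models, so they are often stored in low precision and updated with stochastic rounding. We determine how accurately any row-wise update rule can train with a given number of bits. Each row has $d$ entries and $N$ memory states. It is updated $T$ times, from one bounded-variance stochastic gradient per step. The horizon is known, the step counter is free, and the objective is smooth and strongly convex with condition number at most a fixed $\kappa>1$. For a fixed table shape, the minimax squared parameter error per row is

$$T^{-1}+(NT)^{-2/(d+3)}+N^{-2/d},$$

up to a factor $e^{O(\sqrt{\log N})}$, and up to a constant factor once $N\ge T^{d/3+\Omega(1)}$. For larger budgets we find the exact leading constant between consecutive thresholds. It forms a staircase: for $1\le k<d$, the error is $(1+o(1))d^2/(kT)$ whenever $T^{(d+k)/2}\ll N\ll T^{(d+k+1)/2}$. The full-precision error $d/T$ is reached when $N\gg T^d$. Stochastic rounding attains every step if each row rotates its extra precision among its entries. The lower bounds come from a new inequality for martingales with few states.

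## 1 Introduction

Recommender systems represent users and items by the rows of large embedding tables. The width of a stored entry therefore decides how large a model fits in memory. Zhang et al. [2018] showed that these tables can be trained in half precision without a master copy. They compute each update accurately and write it back with stochastic rounding [Gupta et al., 2015]. For strongly convex objectives, they bound the excess loss by $O(\log T/T)$ plus a floor proportional to the rounding unit.

That work leaves open how far the storage can be reduced. A system could use another number format, keep a compressed optimizer state, encode a whole row jointly, or change the meaning of its bits during training. Analyses of particular methods [Li et al., 2017, De Sa et al., 2018, Nikdan et al., 2026, Wang and Mahoney, 2026] do not limit what such designs can achieve.

In this paper, we optimize over all of these designs. We consider smooth strongly convex objectives with condition number at most $\kappa>1$, one stochastic gradient per step, and a known horizon $T$. A row has a fixed dimension $d$ and stores $b$ bits per entry, so it has $N=2^{bd}$ states. Error means worst-case expected squared distance to the minimizer, per row. Specifically,

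- We prove a finite-sample lower bound for every row-wise update rule. With the algorithms below, it places the threshold for the $1/T$ rate at $b=(\frac12+\frac1{2d})\log_2T$. It places the threshold for matching the full-precision error at $b=\log_2T$.
- Between these thresholds, the optimal error falls in steps. Each further $\frac12\log_2T$ bits per row improve it from $d^2/(kT)$ to $d^2/((k+1)T)$. Strictly between two such thresholds, extra bits give no first-order gain. A simple variant of stochastic rounding attains every step, uniformly in the number of rows.
- For smaller budgets and a fixed table shape, we determine the error up to a factor $N^{o(1)}$. There is an intermediate regime with error $(NT)^{-2/(d+3)}$, polynomially larger than both the sampling error and the error of storing the answer.

The closest earlier result is that of Wu et al. [2026], who solve Gaussian mean estimation up to constants in the same memory model. Their problem has $\kappa=1$, and its rate for fixed $d$ is $T^{-1}+N^{-2/d}$. Our results show that allowing any $\kappa>1$ changes this rate. Like them, we use the van Trees inequality and reuse workspace across coordinates. Section 4 compares the two information bounds. Machines without a step counter are treated by Leighton and Rivest [1986] and surveyed by Berg et al. [2024]. The memory lower bounds of Marsden et al. [2022] and Menart et al. [2026] concern a different regime, with exact oracles and nonsmooth objectives in high dimension.

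The exponent 3 in our rate has two precedents. Braverman et al. [2021] found the threshold bias $T^{-1/3}$ for distinguishing coins with little memory, and we borrow their idea of recursion without a stack. Paterson et al. [2009] proved a cubic bound for moving mass on a line by tracking its spread and its variance. Our main lemma extends that idea to higher dimensions through a maximal correlation functional [Rüschendorf, 2006]. It can be viewed as a finite-state analogue of the estimate of Krylov [1976] for diffusions.

Section 2 gives the model, the main algorithm and the theorems. Section 3 describes the algorithm for small budgets, and Section 4 converts the theorems into bit requirements. Proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $x\ll y$ for $x/y\to0$.

## 2 Training Embedding Tables under a Bit Budget

A table is a matrix $W\in\mathbb R^{m\times d}$. Fix $\kappa>1$. A *training problem* consists of an objective and a gradient oracle with the following properties.

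- The objective $F$ is 1-strongly convex, its gradient is $\kappa$-Lipschitz, and its minimizer $W^*$ lies in $[-1,1]^{m\times d}$. It may couple the rows.
- A query at $W$ returns $g=\nabla F(W)+\xi$. Given the past, the law of $\xi$ depends only on $W$. Each entry of $\xi$ has mean zero and variance at most 1.

**The model update procedure.** Each row keeps a state in $\{1,\dots,N\}$, which includes any scales and optimizer statistics. As in Zhang et al. [2018], only the storage between steps is restricted. The three maps in Algorithm 1 are arbitrary measurable maps. They may be randomized and may depend on the row and on $m,d,N,T,\kappa$.

**Algorithm 1** General row-wise update rule

```
for t = 1, ..., T:
    each row i sets  W[i] ← Decode_t(state[i])
    draw one stochastic gradient g at W
    each row i sets  state[i] ← Update_t(state[i], g[i])
each row i returns  Ŵ[i] ← Output(state[i])
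```

The minimax error per row is

$$R(N,T)=\inf_{\text{rules}}\ \sup_{\text{problems}}\ \frac1m\,\mathbb E\|\hat W-W^*\|^2 .$$

The case $m=1$ covers arbitrary first-order methods with $\log_2N$ bits of memory. The case $d=1$ covers entrywise optimizers. Since $\frac12\|W-W^*\|^2\le F(W)-F(W^*)\le\frac\kappa2\|W-W^*\|^2$, our rates also hold for the excess loss. The exact constants refer to the squared distance.

### 2.1 Where the bits go

We first give an informal account. To reach distance $\varepsilon$ from the minimizer, a row must query within about $\varepsilon$ of it, because the objective can be altered in that neighborhood alone. There are about $\varepsilon^{-d}$ such neighborhoods. Of the $NT$ pairs (step, state), only about $NT\varepsilon^d$ query a typical one.

Our main lemma shows that averaging noise down to $\varepsilon$ in $r$ directions at once takes about $\varepsilon^{-(r+2)}$ such pairs. This gives the requirement

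$$NT\gtrsim\varepsilon^{-(d+r+2)}.$$

Taking $r=1$ gives the rate $(NT)^{-2/(d+3)}$. Taking $\varepsilon=T^{-1/2}$ shows that a row needs $T^{(d+r)/2}$ states to use $r$ directions of each gradient.

### 2.2 Stochastic rounding with rotating precision

Let $\mathrm{SR}_\delta(x)$ round $x$ to one of the two neighboring multiples of $\delta$, with probabilities that preserve the mean. Its variance is at most $\delta^2/4$.

An entry that is being updated needs a fine spacing $\delta_f\ll1/T$. An entry that is only being held needs a coarse spacing $\delta_c\ll1/\sqrt T$, which takes half as many bits. Algorithm 2 keeps $k$ *active* entries of each row on the fine grid and changes the active set between epochs. We take $1/\delta_c$ and $\delta_c/\delta_f$ to be integers.

**Algorithm 2** SGD with rotating precision

```
Require: k in {1,...,d}, a small β > 0, spacings δ_f and δ_c
W ← 0;  H ← least integer with (1-β)^H ≤ T^(-3/4)
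for j = H-1, ..., 0:
    n ← floor(β T (1-β)^j);  α ← β d / (k n)
    each row picks a uniformly random set of k active entries
    repeat n times:
        draw g at W
        on active entries:  w ← SR_{δ_f}(clip(w - α g, -1, 1))
    on active entries:  w ← SR_{δ_c}(w)
return W
```

### 2.3 Theoretical guarantee

The first theorem applies to every rule and every finite budget.

**Theorem 1.** *For each $\kappa>1$ there is a constant $C_\kappa$ such that, for all $m,d,N,T\ge1$ and all $k\in\{0,\dots,d-1\}$,*

$$R(N,T)\ \ge\ \frac{d^2}{\Big(\sqrt{kT}+C_\kappa d^4\,(NT)^{1/(d+k+3)}\Big)^2}.\tag{1}$$

*In addition, $R(N,T)\ge d/(\sqrt T+2\pi)^2$ and $R(N,T)\ge dN^{-2/d}/200$.*

The last two bounds are the classical costs of sampling and of storing the answer. The next theorem shows that (1) has the exact leading constant for $k\ge1$.

**Theorem 2.** *Fix $\kappa>1$ and integers $1\le k\le d$. Let $T\to\infty$ with $N\gg T^{(d+k)/2}$. If $k<d$, assume also that $N\ll T^{(d+k+1)/2}$. Then, uniformly in $m$,*

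$$T\cdot R(N,T)\ \longrightarrow\ \frac{d^2}{k}.$$

*Algorithm 2 attains this limit, with suitable spacings and with $\beta\to0$ sufficiently slowly.*

The case $k=0$ of (1) is also tight, and it gives the rest of the trade-off.

**Theorem 3.** *Fix $\kappa>1$, $m$ and $d$, and let $\Psi=T^{-1}+(NT)^{-2/(d+3)}+N^{-2/d}$. There are positive constants $c=c(d,\kappa)$ and $C=C(m,d,\kappa)$ such that, for all $N\ge2$ and $T\ge1$,*

$$c\,\Psi\ \le\ R(N,T)\ \le\ e^{C\sqrt{\log N}}\,\Psi .$$

*For each $\zeta>0$, if $N\ge T^{d/3+\zeta}$ then $R(N,T)\le C(m,d,\kappa,\zeta)\,\Psi$.*

## 3 Implementation for Small Budgets

When $N\ll T^{(d+1)/2}$, a row cannot afford even one active entry of Algorithm 2. We then hold the table on a coarse grid and move it by the signs of the gradient, as in Bernstein et al. [2018]. The main task is to find the sign of a mean of size $1/Z$ with far fewer than $Z$ states.

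A counter with $O(B)$ states can sum $B^2$ inputs, which raises their signal-to-noise ratio by a factor of order $B$. Feeding one counter into another multiplies these gains. Ordinarily it also multiplies the numbers of states.

The step counter removes this cost. We reserve one time slot for each value of the outer counter, and run the inner counter only in the slot that matches the current outer value. During that slot the outer value can be erased, because the time identifies it. The state counts now add, while the running time grows by a factor of order $B$.

Each level therefore gains a factor of order $B$ in signal for a factor of order $B^3$ in time. With an innermost counter of $S$ states and $J$ further levels, the test takes about $Z^3/S$ samples and $S+Z^{1/J}$ states. Lemma 8 gives the precise statement.

## 4 Bit Requirements

Table 1 collects the results for a row that stores $\gamma\log_2T$ bits.

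| Budget | Minimax error per row |
|---|---|
| $0<\gamma\le d/3$ | $T^{-2\gamma/d+o(1)}$ |
| $d/3<\gamma\le(d+1)/2$ | $\Theta(T^{-2(\gamma+1)/(d+3)})$ |
| $(d+k)/2<\gamma<(d+k+1)/2$, with $1\le k<d$ | $(1+o(1))\,d^2/(kT)$ |
| $\gamma>d$ | $(1+o(1))\,d/T$ |

Table 1: The minimax error as $T\to\infty$, for fixed $m$, $d$ and $\kappa>1$.

**Entrywise optimizers.** Treating every entry as its own row gives

$$\Psi=T^{-1}+2^{-b/2}T^{-1/2}+4^{-b}.$$

An entry that is updated $2^n$ times thus needs $n-O(1)$ stored bits to keep the $1/T$ rate. Stochastic rounding meets this threshold. For smooth objectives, however, a floor of order $2^{-b}$ like that in Zhang et al. [2018] can be passed. Beyond $T=2^b$, the optimal error keeps falling as $T^{-1/2}$ until $T$ is about $8^b$.

**Row-wise encodings.** Sharing bits within a long row nearly halves the budget for the $1/T$ rate. It does not move the threshold for matching full precision. If $b-\log_2T\to+\infty$, the error is $(1+o(1))d/T$. If $b-\log_2T\to-\infty$, every rule loses an asymptotic factor of at least $d/(d-1)$, and an unbounded factor when $d=1$.

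**Information in a finite state.** Suppose a machine with $T^{x/2}$ states reads $T$ samples from $\mathcal N(u,I_d)$, with $x$ and $d$ fixed. Wu et al. [2026] bound the trace of the Fisher information of its final state by $(2x+o(1))T$. Lemma 5 gives $(\lfloor x\rfloor+o(1))T$. This integer part produces the staircase.

## 5 Conclusions and Future Work

For smooth strongly convex training with rows of fixed dimension, we have determined the minimax error exponent at every polynomial state budget. We have also found the exact constant on each step of the staircase.

Several questions remain. Our hard objectives depend on the budget, and their curvature changes over short distances, so smoother classes may need fewer bits. Our model updates every row at every step, whereas real tables have rows with very different frequencies. It would also be useful to remove the dependence on $m$ from Theorem 3, to reduce its factor $e^{C\sqrt{\log N}}$, and to test rotating precision experimentally.

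## References

T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2024.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. R. Aberger, K. Olukotun, and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. In *ICML*, 2015.

N. V. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal*, 1976.

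F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.

L. Rüschendorf. Law invariant convex risk measures for portfolio vectors. *Statistics & Decisions*, 2006.

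Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

J. Zhang, J. Yang, and H. Yuen. Training with low-precision embedding tables. Preprint, 2018.

## A Proofs

### A.1 Martingales with Few States

Let $z_1,\dots,z_T$ be independent $\mathcal N(0,I_d)$ vectors. Consider a machine with finitely many states and a fixed initial state $M_0$, in which $M_t$ is a function of $(t,M_{t-1},z_t)$. Let $Y$ be a vector-valued function of $M_T$, and put $s^2=\mathbb E\|Y-\mathbb EY\|^2$. The martingale $Y_t=\mathbb E[Y\mid z_1,\dots,z_t]$ is a function of $(t,M_t)$.

A *node* is a pair $v=(t,j)$ of a step and a state. Its probability is $p_v=\mathbb P(M_{t-1}=j)$, and we write $v_t=(t,M_{t-1})$. At node $v$, the increment $Y_t-Y_{t-1}$ is a mean-zero function $\Delta_v(z_t)$. Below, $\Delta_v$ stands for $\Delta_v(z)$ with $z\sim\mathcal N(0,I_d)$. Nodes with $p_v=0$ can be ignored. Since martingale increments are orthogonal,

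$$\sum_vp_v=T,\qquad\sum_vp_v\,\mathbb E\|\Delta_v\|^2=s^2.\tag{2}$$

**Lemma 4.** *Suppose $Y\in\mathbb R^r$, and let $\omega_v=\min_{\|e\|=1}\mathbb E|\langle e,\Delta_v\rangle|$. Then*

$$\sum_vp_v^{1+1/r}\,\omega_v\le13\sqrt r\,s .$$

*Proof.* Let $\Phi_t$ be the supremum of $\mathbb E\langle Y_t,U\rangle$ over all couplings of $M_t$ with a vector $U$ that is uniform on $[-\frac12,\frac12]^r$. Then $\Phi_0=0$, and $\Phi_T\le s\sqrt{r/12}$ by Cauchy–Schwarz. It suffices to prove

$$\Phi_t\ge\Phi_{t-1}+\frac1{44}\sum_{v\text{ at step }t}p_v^{1+1/r}\omega_v.\tag{3}$$

Take any coupling of $M_{t-1}$ and $U$, and fix a node $v$ at step $t$. The conditional law $\nu_v$ of $U$ at this node has density at most $1/p_v$. In the next two paragraphs $U$ has law $\nu_v$.

Let $c$ be a vector of coordinatewise medians of $U$. An $\ell_1$ ball of radius $\varrho$ has volume $(2\varrho)^r/r!\le(2e\varrho/r)^r$. For $\varrho=rp_v^{1/r}/(4e)$ this is at most $p_v/2$, so $\mathbb E\|U-c\|_1\ge\varrho/2$. Some coordinate $i$ therefore has $\mathbb E|U_i-c_i|\ge p_v^{1/r}/22$. The sign $\chi=\operatorname{sign}(U_i-c_i)$ is uniform on $\{\pm1\}$. The vector $y=\mathbb E[\chi U]$ satisfies

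$$\mathbb E[U\mid\chi]=\mathbb EU+\chi y,\qquad\|y\|\ge y_i=\mathbb E|U_i-c_i|\ge p_v^{1/r}/22 .$$

We now couple $z$ with $\nu_v$. Let $X=\langle y,\Delta_v(z)\rangle$, and let $x_0$ be a median of $X$. Set $\chi=\operatorname{sign}(X-x_0)$, breaking ties at random so that $\chi$ is uniform. Then draw $U$ from $\nu_v$ conditioned on this value of $\chi$. Both marginals are correct. Since $\mathbb EX=0$, we have $|x_0|\le\mathbb E|X-x_0|$, and hence

$$\mathbb E\langle\Delta_v,U\rangle=\mathbb E[\chi X]=\mathbb E|X-x_0|\ge\tfrac12\mathbb E|X|\ge p_v^{1/r}\omega_v/44 .$$

Do this at every node of step $t$. The pairs $(M_{t-1},z_t)$ and $(M_{t-1},U)$ keep their laws, so we obtain a coupling of $M_t$ with $U$. Under it, $\mathbb E\langle Y_t,U\rangle$ exceeds $\mathbb E\langle Y_{t-1},U\rangle$ by at least the last term of (3). Taking the supremum over the initial coupling proves (3). □

### A.2 Sensitivity of a Finite-state Machine

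**Lemma 5.** *Suppose $Y\in\mathbb R^d$. Let $K_v$ be $d\times d$ matrices of operator norm at most 1 that vanish outside a set $V$ of nodes. For $0\le k<d$,*

$$\Big|\,\mathbb E\Big\langle Y,\sum_{t=1}^TK_{v_t}z_t\Big\rangle\Big|\le s\Big(\sqrt{kT}+92\,d^4\,|V|^{1/(k+3)}\Big).\tag{4}$$

*The left side is also at most $s\sqrt{dT}$.*

*Proof.* Let $A_v=\mathbb E[\Delta_vz^\top]$, with singular values $\sigma_1(A_v)\ge\sigma_2(A_v)\ge\cdots$. By orthogonality of martingale differences, the left side of (4) equals

$$\Big|\sum_{v\in V}p_v\operatorname{tr}(A_vK_v^\top)\Big|\le\sum_{v\in V}p_v\sum_{j=1}^d\sigma_j(A_v).$$

Bessel's inequality gives $\sum_j\sigma_j(A_v)^2\le\mathbb E\|\Delta_v\|^2$. By Cauchy–Schwarz and (2), the terms with $j\le k$ contribute at most $s\sqrt{kT}$. Taking $k=d$ proves the last assertion. For (4), it remains to show that, with $r=k+1$,

$$\sum_{v\in V}p_v\,\sigma_r(A_v)\le92\,r^3s\,|V|^{1/(r+2)}.\tag{5}$$

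**Step 1: outputs in $\mathbb R^r$.** Suppose first that $Y\in\mathbb R^r$, so that $A_v$ is $r\times d$. Let $e$ attain $\omega_v$, and put $X=\langle e,\Delta_v\rangle$. For some unit vector $e'\in\mathbb R^d$,

$$\sigma_r(A_v)\le\|A_v^\top e\|=\mathbb E[X\langle e',z\rangle].$$

Write $|X|=|X|^{r/(r+2)}(X^2)^{1/(r+2)}$. A standard normal variable has $L^{r+2}$ norm at most $\sqrt{r+2}$, so Hölder's inequality gives

$$p_v\sigma_r(A_v)\le\sqrt{r+2}\,\big(p_v^{1+1/r}\omega_v\big)^{\frac r{r+2}}\big(p_v\mathbb E\|\Delta_v\|^2\big)^{\frac1{r+2}}.$$

Sum over $V$ and apply Hölder's inequality again. Lemma 4 and (2) yield

$$\sum_{v\in V}p_v\sigma_r(A_v)\le\sqrt{r+2}\,(13\sqrt r\,s)^{\frac r{r+2}}s^{\frac2{r+2}}|V|^{\frac1{r+2}}\le23\,r\,s\,|V|^{\frac1{r+2}}.\tag{6}$$

**Step 2: projection.** Now let $Y\in\mathbb R^d$, and let $G$ be an independent $r\times d$ standard Gaussian matrix. Let the columns of $Q_v$ be the top $r$ left singular vectors of $A_v$. Since $A_vA_v^\top\succeq\sigma_r(A_v)^2Q_vQ_v^\top$,

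$$\sigma_r(GA_v)\ge\sigma_r(A_v)\,\sigma_r(GQ_v).$$

The matrix $GQ_v$ is $r\times r$ standard Gaussian. The distance from each of its rows to the span of the others is distributed as $|\mathcal N(0,1)|$. By a union bound, all these distances exceed $1/(2r)$ with probability at least $1/2$. Their inverse squares sum to $\|(GQ_v)^{-1}\|^2$, so $\mathbb E\sigma_r(GQ_v)\ge r^{-3/2}/4$.

Apply (6) to the output $GY$ for each fixed $G$, and average over $G$. The quantity $s$ for $GY$ has mean at most $\sqrt r\,s$. This proves (5). □

For the Fisher information bound in Section 4, take all $K_v=I$ and let $Y=\mathbb E[\sum_tz_t\mid M_T]$, which is the score of the final state. Both $s^2$ and the left side of (4) then equal the trace of the Fisher information. Use $|V|\le T^{1+x/2}$ and $k=\lfloor x\rfloor$, or the last assertion of the lemma if $x\ge d$.

### A.3 Proof of Theorem 1

We give priors on one-row problems with $\mathcal N(0,I_d)$ noise, and bound the Bayes error of every deterministic rule. Conditioning on the random seed extends the bounds to randomized rules. For $m$ rows, take a sum of independent copies, one per row. Each row then runs a one-row rule on its own copy.

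**The hard objectives.** Fix a smooth $\phi$ with $\phi(x)=x$ on $[0,1]$, $\phi=0$ on $[3,\infty)$ and $|\phi'|\le1$. Define $\psi(x)=\phi(\|x\|)x/\|x\|$ on $\mathbb R^d$, with $\psi(0)=0$. Its Jacobian $D\psi$ is symmetric, with eigenvalues $\phi'(\|x\|)$ and $\phi(\|x\|)/\|x\|$. Thus $D\psi$ has operator norm at most 1. The Hessian of $\langle u,\psi\rangle$ vanishes on the unit ball. Elsewhere its operator norm is at most $C_0\|u\|$, for an absolute constant $C_0\ge1$.

Let $\eta=\min(\kappa-1,1)/3$, $0<a\le\frac12$ and $\rho=C_0\sqrt d\,a/\eta$. For $\theta\in[-\frac12,\frac12]^d$ and $u\in[-a,a]^d$, set

$$F_{\theta,u}(w)=\tfrac12\|w-\theta\|^2+\eta\big(\|w-\theta\|-\tfrac\rho2\big)_+^2-\rho\Big\langle u,\psi\Big(\frac{w-\theta}\rho\Big)\Big\rangle .$$

The second term has a Lipschitz gradient. Its Hessian lies between $0$ and $2\eta I$ almost everywhere, and is at least $\eta I$ where $\|w-\theta\|\ge\rho$. The Hessian of the third term is supported in that region and has norm at most $\eta$. Hence $F_{\theta,u}$ is 1-strongly convex with a $\kappa$-Lipschitz gradient. Since $\|u\|\le\rho/3$, its minimizer is $\theta+u\in[-1,1]^d$.

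Draw $\theta$ uniformly. Independently, draw $u$ from the density $\lambda(u)=\prod_ia^{-1}\cos^2(\pi u_i/2a)$, which satisfies $\mathbb E\|\nabla\log\lambda\|^2=\pi^2d/a^2$.

**Few nodes see $u$.** Each of the $NT$ nodes $v$ has a query point $w_v$. The gradient there depends on $u$ only through the term $-K_vu$, where $K_v=D\psi((w_v-\theta)/\rho)$. This matrix vanishes outside $V_\theta=\{v:\|w_v-\theta\|<3\rho\}$. A ball of radius $\varrho$ has volume at most $(5\varrho/\sqrt d)^d$, so

$$\mathbb E|V_\theta|\le NT\,(15C_0a/\eta)^d.\tag{7}$$

**From sensitivity to error.** We follow the proof of the van Trees inequality [Gill and Levit, 1995]. Fix $\theta$. Let $Y$ be the output, $f(u)=\mathbb E_uY$, and $R_\theta$ the error averaged over $u$. The function $f$ is smooth, because it is a finite linear combination of products of Gaussian probabilities. Differentiating the Gaussian densities gives

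$$\operatorname{div}f(u)=-\mathbb E_u\Big\langle Y,\sum_tK_{v_t}z_t\Big\rangle,$$

where $z_t$ is the noise at step $t$. Since $\lambda$ vanishes on the boundary of its support, integration by parts gives

$$d=\mathbb E\operatorname{div}f(u)+\mathbb E\langle f(u)-\theta-u,\nabla\log\lambda(u)\rangle.$$

For each $u$, the variance and the squared bias of $Y$ are both at most its mean squared error. Apply Lemma 5 for each $u$, and then Cauchy–Schwarz. This gives

$$d\le\sqrt{R_\theta}\,\Big(\sqrt{kT}+92d^4|V_\theta|^{1/(k+3)}+\pi\sqrt d/a\Big).\tag{8}$$

Put $L=(NT)^{1/(d+k+3)}$ and choose $a=\eta/(15C_0L)$. By (7) and concavity, $\mathbb E|V_\theta|^{1/(k+3)}\le L$. Solve (8) for $R_\theta$ and average over $\theta$, using the convexity of $x\mapsto x^{-2}$. This proves (1) with $C_\kappa=92+15\pi C_0/\eta$.

**The two classical bounds.** With $a=\frac12$ and the last assertion of Lemma 5, the same argument gives $d\le\sqrt{R_\theta}\,(\sqrt{dT}+2\pi\sqrt d)$. For the final bound, take $u=0$. Balls of radius $\varrho=\sqrt d\,(2N)^{-1/d}/5$ around the $N$ possible outputs cover at most half of the values of $\theta$. The error is therefore at least $\varrho^2/2\ge dN^{-2/d}/200$. □

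### A.4 Proof of Theorem 2

The condition $N\ll T^{(d+k+1)/2}$ is equivalent to $(NT)^{1/(d+k+3)}\ll\sqrt T$. So (1) gives the lower bound for $k<d$. The second bound of Theorem 1 gives it for $k=d$.

We now analyze Algorithm 2. Constants $C$ depend only on $d$ and $\kappa$, and $\beta$ is sufficiently small. Let $h=\beta d/k$, so that $\alpha n=h$ in every epoch.

**One epoch.** Let $W_0,\dots,W_n$ be the iterates, and let $P$ be the projection onto the active entries. Put

$$D_t=\tfrac1m\mathbb E\|W_t-W^*\|^2,\qquad E_t=\tfrac1m\mathbb E\|W_t-W_0\|^2,\qquad\nu=k(\alpha^2+\delta_f^2).$$

Clipping is nonexpansive, and both the noise and the rounding error are centered. So for $X=W_0$ and for $X=W^*$,

$$\mathbb E\|W_{t+1}-X\|^2\le\mathbb E\|W_t-X-\alpha P\nabla F(W_t)\|^2+m\nu.\tag{9}$$

Taking $X=W_0$ gives $E_{t+1}\le(\sqrt{E_t}+\alpha\kappa\sqrt{D_t})^2+\nu$. Also $\sqrt{D_t}\le\sqrt{D_0}+\sqrt{E_t}$. By induction, for $h\kappa\le\frac12$,

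$$\sqrt{E_t}\le(1+\alpha\kappa)^t\big(t\alpha\kappa\sqrt{D_0}+\sqrt{t\nu}\big)\le2\big(h\kappa\sqrt{D_0}+\sqrt{n\nu}\big).\tag{10}$$

The projection $P$ is independent of $W_0$ and has mean $(k/d)I$. Strong convexity therefore gives $\frac1m\mathbb E\langle P\nabla F(W_0),W_0-W^*\rangle\ge(k/d)D_0$. Replacing $W_0$ by $W_t$ changes the inner product by at most $\kappa\|W_t-W_0\|(\|W_t-W^*\|+\|W_0-W^*\|)$. Taking $X=W^*$ in (9), we obtain

$$D_{t+1}\le D_t-\frac{2\alpha k}dD_0+2\alpha\kappa\big(2\sqrt{E_tD_0}+E_t\big)+\alpha^2\kappa^2D_t+\nu .$$

Sum over $t<n$, using (10) and $D_t\le2D_0+2E_t$:

$$D_n\le(1-2\beta)D_0+n\nu+C\big(h^2D_0+h\sqrt{D_0n\nu}+hn\nu\big).$$

We have $2h\sqrt{D_0n\nu}\le h^{3/2}D_0+h^{1/2}n\nu$, and the final rounding adds at most $k\delta_c^2$. With $q=1-2\beta+C\beta^{3/2}$, the error after the epoch is thus at most

$$qD_0+(1+C\sqrt\beta)\,k\Big(\frac{h^2}n+n\delta_f^2\Big)+k\delta_c^2.\tag{11}$$

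**All epochs.** Epoch $j$ is followed by $j$ further epochs. The lengths $n_j$ sum to at most $T$. For fixed $\beta$, we have $n_j=(1+o(1))\beta T(1-\beta)^j$ uniformly in $j<H$. Since $q\le(1-\beta)^{3/2}$, the initial error contributes at most $dq^H\le dT^{-9/8}$. Moreover,

$$\sum_{j\ge0}\Big(\frac q{1-\beta}\Big)^j\le\frac{1+C\sqrt\beta}\beta,\qquad\frac{kh^2}{\beta^2}=\frac{d^2}k.$$

Iterating (11) therefore gives

$$\frac Tm\,\mathbb E\|\hat W-W^*\|^2\le(1+C\sqrt\beta)\frac{d^2}k+2k(T\delta_f)^2+\frac{kT\delta_c^2}\beta+o(1).$$

Choose $1/\delta_c=A\lceil\sqrt T\rceil$ and $1/\delta_f=A\lceil\sqrt T\rceil^2$, where the integer $A$ tends to infinity slowly. Both rounding terms then vanish. A row stores its active set and its entries, so its number of states is at most

$$2^d(3/\delta_f)^k(3/\delta_c)^{d-k}=(6A)^d\lceil\sqrt T\rceil^{d+k}\le N.$$

No estimate depends on $m$. Letting $\beta\to0$ sufficiently slowly completes the proof. □

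### A.5 A Sign Test with Few States

In this subsection, a machine reads a fixed number of i.i.d. real inputs. It may use the step counter and fresh randomness, and its output is a function of its final state. A state is *frozen* if the machine never leaves it, and *live* otherwise.

**Lemma 6.** *For integers $B,\lambda\ge1$, there is a machine with at most $8B$ live states and $2\lambda+6$ frozen states that reads $B^2$ inputs and has the following property. If the inputs have second moment at most 1 and mean $\mu>0$, then the output has second moment at most 1 and mean at least*

$$\tfrac1{64}\min(B\mu,1)-2^{-\lambda}.$$

*The symmetric statement holds for $\mu<0$.*

*Proof.* Round each input stochastically to an integer. The result has mean $\mu$ and second moment at most 2. Let $x_t$ be the partial sums. Stop at the first time $\tau$ at which $|x_t|\ge4B$ or $t=B^2$.

If $|x_\tau|\ge4B$, round it stochastically to the set $\{\pm4B\cdot2^j:j\ge0\}$. In either case, the output is the resulting value divided by $16B$ and clipped to $[-2^\lambda,2^\lambda]$. On exit the machine stores only this output, which gives the state counts.

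The largest rounded input has $L^2$ norm at most $\sqrt2B$, so $x_\tau$ has $L^2$ norm at most $6B$. The final rounding at most doubles the magnitude. Thus the second moment before clipping is at most 1, and clipping changes the mean by at most $2^{-\lambda}$.

Let $n_0=\min(B^2,\lfloor B/\mu\rfloor)$, and note that $\mu\le1$. By Kolmogorov's inequality, $|x_t-\mu t|<3B$ for all $t\le n_0$ with probability at least $7/9$. On that event $\tau\ge n_0$. Wald's identity gives

$$\mathbb Ex_\tau=\mu\,\mathbb E\tau\ge\mu n_0/2\ge\tfrac B4\min(B\mu,1).$$

Dividing by $16B$ finishes the proof. □

**Lemma 7.** *Let an outer machine read $n$ inputs and have $Q$ states, at most $Q'$ of them live. Let an inner machine read $\tau$ samples and have $Q''$ states. Then the outer machine can be run on independent outputs of the inner machine with $2Q+Q''$ states and $nQ'\tau$ samples.*

*Proof.* Give each outer input $Q'$ slots of $\tau$ samples, one slot for each live state. Between slots, store the outer state and a flag that records whether the current input has been read.

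If the flag is unset when the slot of the current outer state begins, erase the state and the flag and run the inner machine. At the end of the slot, recover the outer state from the time, apply the outer transition, and set the flag. In every other slot, wait. Clear the flag after the last slot.

At any time the memory holds either an inner state or an outer state with its flag. The slot that is used is determined before its samples are drawn, so the inner outputs are independent and have the correct law. □

**Lemma 8.** *There is an absolute constant $C$ with the following property. For integers $J,\ell\ge1$ and $1\le S\le Z$, there is a machine with output in $\{\pm1\}$ that uses at most*

$$C^J\ell\,(S+Z^{1/J})\ \text{ states}\qquad\text{and}\qquad C^J\ell\,Z^3/S\ \text{ samples}.$$

*If the samples satisfy $\mathbb EX^2\le1$ and $|\mathbb EX|\ge1/Z$, it returns the sign of $\mathbb EX$ with probability at least $1-e^{-\ell}$.*

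*Proof.* By symmetry, assume $\mathbb EX>0$. Put $B=\lceil(Z/S)^{1/J}\rceil$ and $\lambda=\lceil\log_2Z\rceil+7(J+1)$. Level 0 is the machine of Lemma 6 with $S$ in place of $B$. For $1\le j\le J$, level $j$ runs the machine of Lemma 6 on the outputs of level $j-1$, using Lemma 7.

Since $2^{-\lambda}\le128^{-J-1}/Z$, induction shows that the output of level $j$ has second moment at most 1 and mean at least $128^{-j-1}\min(1,SB^j/Z)$. At level $J$ the mean is at least $\mu_*=128^{-J-1}$.

Level $J$ reads at most $S^2(8B^3)^J\le64^JZ^3/S$ samples. Since $\lambda=O(JZ^{1/J})$, its number of states is

$$O\big(S+J(B+\lambda)\big)=O\big(J^2(S+Z^{1/J})\big).$$

Clip its output to $[-2/\mu_*,2/\mu_*]$, which changes the mean by at most $\mu_*/2$. Then round stochastically to an endpoint of this interval. The sign of the result has mean at least $\mu_*^2/4$. By Hoeffding's inequality, the majority of $32\ell/\mu_*^4$ independent such signs fails with probability at most $e^{-\ell}$. The repetitions and the vote counter multiply both resources by at most $C^J\ell$. □

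### A.6 Proof of Theorem 3

The lower bound follows from the three bounds of Theorem 1, with $k=0$ in (1). For the upper bound, constants may depend on $m,d,\kappa$. We show that, for every integer $J\ge1$,

$$R(N,T)\le C^J\Big(T^{-1}+(NT)^{-2/(d+3)}+N^{-2/(d+1/J)}\Big).\tag{12}$$

**The algorithm.** Fix $\varepsilon=2^{-I}$ with $I\ge0$ an integer, and an integer $1\le S\le1/\varepsilon$. Let $K=3\kappa md$. Start at $W=0$ and run stages $i=I,\dots,0$. Stage $i$ has step size $\eta_i=2^i\varepsilon$ and makes $\lceil9K\rceil$ moves $W\leftarrow W-\eta_i\Sigma$, where $\Sigma\in\{\pm1\}^{m\times d}$.

From the start of stage $i$ onward, each entry moves by at most $2\lceil9K\rceil\eta_i$ in total. In particular, $W$ stays in a fixed box. On that box every entry of $g$ has second moment at most $C_1^2$, for some integer constant $C_1$.

To find $\Sigma$, hold $W$ fixed. Each row tests its $d$ entries in turn, and all rows work in parallel. Each test applies Lemma 8 to one entry of $g/C_1$, with $Z_i=C_1/\eta_i$ and $S_i=\min(S,Z_i)$. Call a test *wrong* if its entry of $\nabla F(W)$ has magnitude at least $\eta_i$ and it returns the opposite sign. Choose $\ell=O(i+1)$ so that stage $i$ contains a wrong test with probability at most $8^{-i}$.

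**Error.** Write $\Gamma=F(W)-F(W^*)$. Strong convexity gives $\|\nabla F(W)\|\ge\sqrt{2\Gamma}$. If no test is wrong, then

$$\langle\nabla F(W),\Sigma\rangle\ge\|\nabla F(W)\|_1-2md\,\eta_i\ge\sqrt{2\Gamma}-2md\,\eta_i,$$

where $\|\cdot\|_1$ sums the absolute values of the entries. By smoothness, the gap after the move is at most $\Gamma-\eta_i\sqrt{2\Gamma}+K\eta_i^2$.

If $\Gamma\ge2K^2\eta_i^2$, the gap thus falls by at least $K\eta_i^2$. Otherwise it ends at most at $3K^2\eta_i^2$. A stage without wrong tests therefore takes a gap of at most $12K^2\eta_i^2$ to one of at most $3K^2\eta_i^2=12K^2(\eta_i/2)^2$. The initial gap is at most $\kappa md/2\le12K^2$.

If no test is wrong before stage $i$, that stage starts within $C\eta_i$ of $W^*$. By the bound on total movement, the output is then within $C\eta_i$ of $W^*$, whatever happens later. Splitting according to the first stage with a wrong test gives

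$$\mathbb E\|\hat W-W^*\|^2\le C\varepsilon^2+C\sum_{i\ge0}8^{-i}4^i\varepsilon^2\le C\varepsilon^2 .$$

**Resources.** In stage $i$, a row stores a point of $\eta_i\mathbb Z^d$ in the fixed box, at most $d$ signs, and the state of one test. Since $2^{-id}(i+1)\le1$, its number of states is at most

$$C^J\varepsilon^{-d}\big(S+\varepsilon^{-1/J}\big).$$

Since $S\le1/\varepsilon$, we have $Z_i^3/S_i\le Z_i^3/S+Z_i^2\le C4^{-i}\varepsilon^{-3}/S$. Summing over the stages, the algorithm uses at most $C_2^J\varepsilon^{-3}/S$ gradients, for a constant $C_2$.

Choose $S=\lceil C_2^J\varepsilon^{-3}/T\rceil$. This choice is admissible and both budgets are met if

$$T\ge C_2^J\varepsilon^{-2},\qquad N\ge C^J\big(\varepsilon^{-d-3}/T+\varepsilon^{-d-1/J}\big).$$

For a large enough constant $C_3$, both conditions hold whenever

$$\varepsilon\ge C_3^J\max\big\{T^{-1/2},\ (NT)^{-1/(d+3)},\ N^{-1/(d+1/J)}\big\}.$$

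Take the smallest such power of two. If it exceeds 1, output zero instead, which has error at most $d$. This proves (12).

Finally, $N^{-2/(d+1/J)}\le N^{2/J}N^{-2/d}$, so $J=\lceil\sqrt{\log N}\rceil$ gives the general upper bound. If $N\ge T^{d/3+\zeta}$, then $(NT)^{1/(d+3)}\le N^x$ for some $x<1/d$ that depends only on $d$ and $\zeta$. Fix $J$ with $1/(d+1/J)\ge x$. The last term of (12) is then at most the middle term, which gives the constant-factor bound. □
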